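\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Delay-Independent Extremum Seeking of Strongly Convex Static Maps with Unknown and Unbounded Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a discrete-time extremum seeking (ES) algorithm that uses no information about the measurement delay $D(j)$: no bound, no time stamps and no ordering of the data. It applies to $n$-dimensional strongly convex maps with Lipschitz gradient, given exact measurements, curvature bounds with ratio $\kappa$, and a ball containing the minimizer. Jbara, Fridman and Yang obtained unbiased exponential convergence for quadratic maps by tuning the controller to a known delay bound $D_M$. Our controller is deterministic and converges whenever $j-D(j)$ is unbounded above. Without this condition no deterministic controller converges for all such maps. The dither is tilted downhill so that every change of the input lowers the cost, and a fresh measurement is recognized as a new record low. If the delay happens to be bounded by $D_M$, the error decays with an exponent of order $1/[(D_M+1)(n\sqrt\kappa+\kappa)]$. Among deterministic controllers, even those that know the delay, this worst-case order is optimal in $D_M$ and $n$ for fixed $\kappa>1$. It is also optimal in $\kappa$ if $\kappa\ge2$ and $n\ge C\kappa^3$, where $C$ is an absolute constant. For quadratic maps, a variant reaches the minimizer within $(n+1)(n+2)(D_M+1)/2$ steps, which for $\kappa>1$ is the exact deterministic worst-case optimum. A random start-up removes the need for the ball and gives almost sure global convergence. For measurement errors with a known bound $\delta$, another variant has an ultimate bound $O(\sqrt\delta)$ that does not depend on the delay.
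\end{abstract}

\section{Introduction}

Extremum seeking (ES) steers the input of an unknown map to its optimizer by using measured values of the map only. Its stability was established by averaging in \cite{KW} for continuous time and in \cite{Choi} for discrete time. Classical schemes reach a neighborhood of the optimizer. The unbiased scheme of \cite{YDK} removes the residual error by letting the dither decay.

Large known delays can be compensated by predictors \cite{OK} or tolerated by slow adaptation \cite{YF}. For non-quadratic maps, Li, Zhu and Su \cite{LZS} recently proved practical stability under a known constant delay with a small time-varying uncertainty. The closest work to ours is that of Jbara, Fridman and Yang \cite{JFY}. Their Theorem~1 gives semi-global unbiased exponential convergence under any delay with $0\le D(j)\le D_M$. It concerns quadratic maps, and it uses known bounds on the Hessian, the minimizer, the optimal value and the delay. The dither frequencies and the gain are chosen as functions of $D_M$.

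When $D_M$ is known, one can also hold each input for $D_M+1$ steps and run a derivative-free method, as in sampled-data ES \cite{TP}. Without $D_M$ there is no safe waiting time. An unchanged output may be an old measurement, or it may be a fresh one taken at a point of equal cost. The online methods for unknown delays in \cite{LCG,WTZ} do not face this ambiguity, because they receive the $n+1$ values of a finite difference together. Here the controller sees one unlabeled number per step.

In this paper we remove the ambiguity by making \emph{every} move of the input, including every probing move, lower the cost. A measurement is then fresh exactly when it is below all earlier ones, and the delay acts only as a change of time. We keep the bounds on the curvature and on the minimizer from \cite{JFY}, and obtain the following results.
\begin{itemize}
\item With exact measurements, one deterministic controller converges for all smooth strongly convex maps within these bounds and all delays with $\sup_j(j-D(j))=\infty$. The convergence is exponential for every bounded delay (Theorem~\ref{T1}). With a random start-up it is global, almost surely (Corollary~\ref{C1}).
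\item For exactly measured quadratic maps, a variant converges in finite time (Theorem~\ref{T2}).
\item For deterministic controllers and distinct curvature bounds, the condition on the delay is necessary, the worst-case settling time is optimal, and the worst-case exponent has the optimal order in $D_M$ and $n$. In high dimension it also has the optimal order in the condition number (Theorem~\ref{T3}).
\item For noise with a known bound, a variant converges to a neighborhood whose size does not depend on the delay (Theorem~\ref{T4}).
\end{itemize}
These results concern new controllers for the problem of \cite{JFY}, and not the sinusoidal loop studied there.

Several ingredients are known. Storing the best output goes back to peak-holding control \cite{DL}, and event triggers are used in ES to save control updates \cite{ROKA}. Counting time in completed exchanges is standard in asynchronous computation \cite{BT}. Our momentum update and its Lyapunov function come from accelerated methods with a line search \cite{DFR,NGGD}. The new element is a way to carry out both the gradient estimation and the line search with certified descent at each evaluation, together with its use to eliminate the delay. The lower bounds serve as benchmarks and adapt delay-free oracle arguments (see Remark~\ref{R-credit}).

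\textbf{Notation:} $\mathbb Z_+=\{0,1,\dots\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\top$ for transposition and $B(z,r)$ for an open ball. The coordinate vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $e_0:=0$.

\section{Unbiased ES without delay information}

Let $Q:\mathbb R^n\to\mathbb R$ be an unknown map with minimizer $\theta^*$ and minimum value $Q^*$.

\begin{assumption}\label{A1}
$Q$ is $C^1$ and, for known $0<H_m\le H_M$ and all $x,s\in\mathbb R^n$,
\begin{equation}\label{curv}
\tfrac{H_m}{2}|s|^2\le Q(x+s)-Q(x)-\nabla Q(x)^\top s\le\tfrac{H_M}{2}|s|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
$|\theta^*-\theta_c|\le\sigma_0$ for known $\theta_c\in\mathbb R^n$ and $\sigma_0>0$.
\end{assumption}

We call such maps \emph{admissible} and put $\kappa=H_M/H_m$. They include the maps of \cite{JFY},
\begin{equation}\label{quad}
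Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H_mI\le H\le H_MI .
\end{equation}
Nothing is assumed about $Q^*$. Under Assumption~\ref{A1}, $\nabla Q$ is $H_M$-Lipschitz and \cite[Sec.~2.1]{Nes}
\begin{equation}\label{std}
\tfrac{H_m}{2}|x-\theta^*|^2\le Q(x)-Q^*\le\tfrac{H_M}{2}|x-\theta^*|^2,\qquad
\frac{|\nabla Q(x)|^2}{2H_M}\le Q(x)-Q^*\le\frac{|\nabla Q(x)|^2}{2H_m}.
\end{equation}

The delay is an arbitrary sequence $D:\mathbb Z_+\to\mathbb Z_+$. At time $j$ the controller chooses $\theta(j)$ from $y(0),\dots,y(j-1)$ and then receives
\begin{equation}\label{meas}
y(j)=\begin{cases}Q(\theta(j-D(j))),& D(j)\le j,\\ +\infty,& D(j)>j.\end{cases}
\end{equation}
The symbol $+\infty$ means that no measurement is available. It covers lost data, as well as the initial interval $j<D_M$ on which the controller of \cite{JFY} ignores its measurements.

Define the \emph{round-trip times} and their counting function by
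\begin{equation}\label{trip}
t_0=0,\qquad t_{k+1}=1+\min\{j:\ j-D(j)\ge t_k\},\qquad N(j)=\max\{k:\ t_k\le j\},
\end{equation}
where $\min\emptyset=\infty$. They are used only in the analysis. We have $N(j)\to\infty$ if and only if
\begin{equation}\label{live}
\sup_{j\ge0}\,(j-D(j))=\infty .
\end{equation}
If $D(j)\le D_M$ for all $j$, then $t_{k+1}\le t_k+D_M+1$, and so
\begin{equation}\label{Nb}
t_k\le k(D_M+1),\qquad N(j)\ge\lfloor j/(D_M+1)\rfloor .
\end{equation}

\subsection{Monotone ES algorithm}

The controller consists of a planner and a trigger. The planner starts at a point $\vartheta_0$. Given one reading of $Q$ for each of $\vartheta_0,\dots,\vartheta_k$, it \emph{visits} a next point $\vartheta_{k+1}$. It may declare this point final, in which case the point is applied forever and all later $\vartheta_i$ equal it.

\emph{Trigger.} Let $\delta\ge0$ bound the error of each finite measurement. We have $\delta=0$ except in Lemmas~\ref{L1}, \ref{L2} and Section~\ref{S-noise}. Starting from $k(0)=0$ and $\eta(0)=+\infty$, set
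\begin{equation}\label{trig}
\theta(j)=\vartheta_{k(j)},\qquad
\big(k(j+1),\eta(j+1)\big)=\begin{cases}\big(k(j)+1,\ y(j)\big),& y(j)<\eta(j)-2\delta,\\ \big(k(j),\ \eta(j)\big),&\text{otherwise.}\end{cases}
\end{equation}
In the first case $y(j)$ is passed to the planner as the reading for $\vartheta_{k(j)}$.

\emph{Tilted dither.} A \emph{certificate} at $x$ is a triple $(u,m,G)$ with
\[
|u|=1,\qquad 0<m\le-u^\top\nabla Q(x),\qquad |\nabla Q(x)|\le G .
\]
Given $\varepsilon\in(0,\frac1{16}]$, a \emph{probe} from $x^{(0)}=x$ with this certificate visits the $n+1$ points
\begin{equation}\label{probe}
x^{(i+1)}=x^{(i)}+h(u+be_i),\quad i=0,\dots,n,\qquad b=\frac{m}{2G},\quad h=\frac{\varepsilon mb}{5\sqrt n\,(n+1)H_M}.
\end{equation}
Let $\Delta_i$ be the reading at $x^{(i+1)}$ minus the reading at $x^{(i)}$. The probe returns its end point and a gradient estimate,
\[
x'=x^{(n+1)},\qquad g=\frac1{hb}\sum_{i=1}^n(\Delta_i-\Delta_0)e_i .
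\]

\emph{Initialization.} A first certificate is available without any measurement if we start outside the known ball. Put
\begin{equation}\label{init}
R=\sqrt{2\kappa}\,\sigma_0,\quad x_0=\theta_c+Re_1,\quad u_0=-e_1,\quad m_0=\tfrac14H_mR,\quad G_0=H_M(R+\sigma_0).
\end{equation}
By \eqref{curv} and \eqref{std},
\[
\tfrac14H_mR^2=\tfrac12H_M\sigma_0^2\ge Q(\theta_c)-Q(x_0)\ge R\,u_0^\top\nabla Q(x_0)+\tfrac12H_mR^2 .
\]
Also, \eqref{std} gives $|\nabla Q|\le G_0$ on the whole set $\{Q\le Q(x_0)\}$. Hence $(u_0,m_0,G_0)$ is a certificate at $x_0$.

\emph{Planner.} Let
\begin{equation}\label{par}
\varepsilon=\frac1{24\sqrt\kappa},\quad q=\frac3{4\sqrt\kappa},\quad K=\lceil3\sqrt\kappa\,\rceil,\quad T=2n+3+K,\quad \bar\lambda=1-\frac1{4\sqrt\kappa}.
\end{equation}
Start from $\vartheta_0=x_0$ with the state $(x,v,u,m)=(x_0,\theta_c,u_0,m_0)$, and repeat the following cycle.
\begin{enumerate}
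\item Probe from $x$ with $(u,m,G_0)$ to obtain $(x',g')$. Put $d=v-x'$.
\item If $-d^\top g'\le\varepsilon m|d|+\frac{H_m}2|d|^2$, put $z=x'$ and $(u_z,m_z)=(u,m/2)$. Otherwise let $z_i=x'+\frac{i}{4\kappa}d$ and visit $z_1,z_2,\dots$ up to the first $i$ with
\[
Q(z_{i-1})-Q(z_i)\le\frac{H_m|d|^2}{8\kappa}\qquad\text{or}\qquad i=K .
\]
Then put $z=z_i$ and $(u_z,m_z)=(d/|d|,\,H_m|d|/8)$.
\item Probe from $z$ with $(u_z,m_z,G_0)$ to obtain $(z',g)$.
\item Visit $x^+$ and pass to the state
\[
x^+=z'-\frac{g}{2H_M},\quad v^+=(1-q)v+q\Big(z-\frac g{H_m}\Big),\quad u^+=-\frac g{|g|},\quad m^+=0.4|g| .
\]
\end{enumerate}
A cycle visits at most $T$ points. The controller stores $O(n)$ numbers, and none of its parameters depends on the delay.

\subsection{Time transformation and main results}

Call a planner \emph{$\delta$-monotone} if $Q(\vartheta_{k+1})<Q(\vartheta_k)-4\delta$ for every non-final $\vartheta_{k+1}$, provided the readings for $\vartheta_0,\dots,\vartheta_k$ are within $\delta$ of the true values. The next two lemmas are proved in the Appendix.

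\begin{lem}\label{L1}
Let a $\delta$-monotone planner be run with the trigger \eqref{trig}. Then, for every delay, each reading is within $\delta$ of the value at the point to which it is assigned, and $\theta(j)=\vartheta_{N(j)}$ for all $j\ge0$.
\end{lem}

\begin{lem}\label{L2}
Let Assumption~\ref{A1} hold, let $(u,m,G)$ be a certificate at $x$, and let the readings have errors at most $\delta$, where
\begin{equation}\label{dcond}
\delta\le\frac{(\varepsilon mb)^2}{200\,n(n+1)H_M}.
\end{equation}
Then the probe \eqref{probe} has the following properties.
\begin{enumerate}
\item[(i)] Each of its moves lowers $Q$ by at least $hm/4>4\delta$.
\item[(ii)] $|g-\nabla Q(x)|\le\varepsilon m$, $|g-\nabla Q(x')|\le\varepsilon m$ and $-u^\top\nabla Q(x')\ge m/2$.
\item[(iii)] The point $x^+=x'-g/(2H_M)$ satisfies $Q(x')-Q(x^+)\ge0.3|\nabla Q(x)|^2/H_M>4\delta$, and $(-g/|g|,\,0.4|g|,\,1.6|g|)$ is a certificate at $x^+$.
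\end{enumerate}
\end{lem}

Our main result is the following.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and \ref{A2} hold. Consider the exact measurements \eqref{meas}, the trigger \eqref{trig} with $\delta=0$, and the planner 1)--4). For every delay sequence, $Q(\theta(j))$ is nonincreasing and
\begin{equation}\label{main}
|\theta(j)-\theta^*|\le3\kappa\sigma_0\,\bar\lambda^{\lfloor N(j)/T\rfloor},\qquad j\ge0 .
\end{equation}
Thus $\theta(j)\to\theta^*$ whenever \eqref{live} holds. If $D(j)\le D_M$ for all $j$ and some $D_M\in\mathbb Z_+$, which need not be known, then
\begin{equation}\label{mainb}
|\theta(j)-\theta^*|\le4\kappa\sigma_0\exp\Big(-\frac{j}{4\sqrt\kappa\,T\,(D_M+1)}\Big),\qquad j\ge0 .
\end{equation}
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

\begin{remark}
The bound \eqref{main} also gives rates for unbounded delays. If $D(j)\le cj^a$ with $0<a<1$, then $t_{k+1}-t_k=O(1+t_k^a)$, and the error is $O(e^{-c'j^{1-a}})$ for some $c'>0$. If $D(j)\le cj$ with $c<1$, then $t_{k+1}\le t_k/(1-c)+2$, and the error is $O(j^{-c'})$. Condition \eqref{live} even allows the oldest measurement to reappear infinitely often.
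\end{remark}

\begin{remark}
The exponent in \eqref{mainb} has order $1/[(D_M+1)(n\sqrt\kappa+\kappa)]$. To compare it with \cite{JFY}, we use the notation of that paper in this remark, with $D_M\ge1$ and positive dither amplitudes. Its condition (33c) implies $\sqrt{\varepsilon^*}\Delta_Y<kH_m\sigma$. Its formulas (32) and (34) give $\Delta_Y\ge0.19\,nD_Mk^2H_M^2\sigma$ and $\Delta_Y\ge4\pi nkH_M\sigma$. Multiplying the two resulting inequalities shows that, for any tuning, the certified decay rate $1-\varepsilon^*\lambda$ has
\[
\varepsilon^*\lambda<\varepsilon^*kH_m<\frac1{2n^2\kappa^3D_M}.
\]
On the other hand, the prefactor in \cite{JFY} can be close to $\sigma_0$. Ours is $4\kappa\sigma_0$, and our first input lies outside the known ball.
\end{remark}

Both the ball and the special first input can be dispensed with by a \emph{random start-up}. Choose any $\vartheta_0=\theta(0)$ and $r_0>0$, and put $r_l=2^{-l}r_0$. During the start-up, a finite measurement is accepted as a reading if it differs from all earlier readings. In round $l=0,1,\dots$, let $x$ be the best point visited so far. Visit $x+a_ie_i$, $i=1,\dots,n$, with new independent $a_i$ uniform on $[r_l/2,r_l]$, and form the vector $g$ with entries $g_i=[Q(x+a_ie_i)-Q(x)]/a_i$. If $|g|<8\sqrt nH_Mr_l$, go to the next round. Otherwise set $\eta$ to the least reading, visit $x_0=x-g/(2H_M)$, and run the algorithm of Theorem~\ref{T1} from the state $(x_0,x_0,-g/|g|,0.4|g|)$ with $G_0=1.6\sqrt\kappa|g|$.

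\begin{corollary}\label{C1}
Let Assumption~\ref{A1} hold and let the measurements be exact. With probability one, the algorithm with the random start-up satisfies, for all delay sequences simultaneously,
\[
|\theta(j)-\theta^*|\le2\Sigma\,\bar\lambda^{\lfloor N(j)/T\rfloor},\quad j\ge0,\qquad \Sigma=\sqrt\kappa\,|\theta(0)-\theta^*|+17\sqrt n\,\kappa r_0 .
\]
\end{corollary}

{\bf Proof:} See Appendix. $\hfill\Box$

\section{Finite-time ES and optimality}

For the quadratic maps of \cite{JFY}, exponential convergence can be replaced by exact settling. Let $\nu=(n+1)(n+2)/2$ be the dimension of the space $\mathcal P$ of polynomials on $\mathbb R^n$ of degree at most two. With the data \eqref{init}, fix points
\begin{equation}\label{nodes}
\vartheta_k\in B\big(x_0+kh_0u_0,\ \tfrac12b_0h_0\big),\quad k=0,\dots,\nu-1,\qquad b_0=\frac{m_0}{2G_0},\quad h_0=\frac{m_0}{6\nu H_M},
\end{equation}
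such that no nonzero element of $\mathcal P$ vanishes at all of them. They can be chosen one at a time: take a nonzero element of $\mathcal P$ that vanishes at the earlier points, and a point of the next ball at which it does not vanish. The planner visits these points, interpolates the readings in $\mathcal P$, and declares the minimizer of the interpolant final.

\begin{theorem}\label{T2}
Let $Q$ have the form \eqref{quad}, let Assumption~\ref{A2} hold and let the measurements be exact. For every delay, this planner with the trigger \eqref{trig} gives $\theta(j)=\theta^*$ for all $j\ge t_\nu$, and at time $t_\nu$ it has determined $H$ and $Q^*$ exactly. If $D(j)\le D_M$ for all $j$, then $t_\nu\le\nu(D_M+1)$.
\end{theorem}

{\bf Proof:} The points \eqref{nodes} lie in $B(x_0,\nu h_0)$, where $|\nabla Q-\nabla Q(x_0)|\le m_0/6$. Each move equals $h_0(u_0+w)$ with $|w|\le b_0\le\frac12$. Therefore
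\[
Q(\vartheta_{k+1})-Q(\vartheta_k)\le h_0\big(-m_0+b_0G_0+\tfrac32\cdot\tfrac{m_0}6\big)=-\tfrac14h_0m_0,\qquad k\le\nu-2 .
\]
So the planner is $0$-monotone. By Lemma~\ref{L1} the readings are correct, the interpolant is $Q$, and $\vartheta_\nu=\theta^*$ is applied from time $t_\nu$ on. The last claim is \eqref{Nb}. $\hfill\Box$

We next ask how much a controller could gain by knowing the delay. For integers $0=t_0<t_1<\cdots$ with counting function $N$, define the \emph{hold delay}
\begin{equation}\label{hold}
D(j)=j+1-t_{N(j+1)} .
\end{equation}
It describes a sensor that samples at the times $t_k-1$, $k\ge1$, and holds its output in between. Here $j-D(j)\ge t_k$ exactly when $j\ge t_{k+1}-1$, so its round-trip times are the given $t_k$. For $t_k=k(D_M+1)$ it satisfies $D(j)\le D_M$.

\begin{theorem}\label{T3}
Let $\kappa>1$. Fix a delay and any deterministic causal controller, which may depend on the entire delay sequence.
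\begin{enumerate}
\item[(a)] If \eqref{live} fails, then $\theta(j)\not\to\theta^*$ for some admissible map.
\item[(b)] For the delay \eqref{hold}, some admissible map gives
\[
|\theta(t_k-1)-\theta^*|\ge c\,\sigma_0e^{-\beta k}\quad\text{for all }k\ge1,\qquad \beta=\frac1n\ln\frac{56(\kappa+1)}{\kappa-1},
\]
where $c>0$ depends only on $\kappa$. There is an absolute constant $C$ such that, if $\kappa\ge2$ and $n\ge C\kappa^3$, the same holds with $\beta=C/(n\sqrt\kappa)$.
\item[(c)] For the delay \eqref{hold}, some admissible quadratic map gives $\theta(t_\nu-1)\ne\theta^*$.
\end{enumerate}
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

By (a), the controller of Theorem~\ref{T1} converges under every delay for which some deterministic controller converges on all admissible maps. Now take $t_k=k(D_M+1)$. By (b), no deterministic controller guarantees an exponent above $\beta/(D_M+1)$ for all delays bounded by $D_M$. This matches \eqref{mainb} up to a factor that depends only on $\kappa$, and up to an absolute factor if $\kappa\ge2$ and $n\ge C\kappa^3$. By (c) and Theorem~\ref{T2}, the least deterministic worst-case settling time for quadratic maps is exactly $\nu(D_M+1)$, whether or not $D_M$ is known. For a particular delay, such as a known constant one, faster convergence may be possible.

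\begin{remark}\label{R-credit}
Under \eqref{hold} the problem becomes a delay-free one with one evaluation per round trip. Part (b) uses a resisting oracle \cite{NY} and a chain function \cite{Nes} with dead zones \cite{WS}. Closely related delay-free lower bounds for exact values are given in \cite{Wu1,Wu2}, and a multiscale construction in fixed dimension is given in \cite{Dorn}. Part (c) is in the spirit of Rabin's count for linear equations \cite{Rabin}. We include proofs because we need one map that is hard at all times in (b), and an exact count in (c).
\end{remark}

\section{Practical ES with noisy measurements}\label{S-noise}

The results above need exact data: the probes of Theorem~\ref{T1} shrink to zero, and the nodes \eqref{nodes} are nearly collinear. The mechanism that eliminates the delay, however, tolerates noise. Let each finite $y(j)$ in \eqref{meas} carry an arbitrary error of size at most $\delta$, where $\delta$ is known.

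Take $\varepsilon=1/16$, start from $(x,u,m,G)=(x_0,u_0,m_0,G_0)$ in \eqref{init}, and repeat the following cycle. If \eqref{dcond} fails, declare $x$ final. Otherwise probe from $x$, visit the point $x^+$ of Lemma~\ref{L2}(iii), and continue from $x^+$ with the certificate given there.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let \eqref{dcond} hold for $(m_0,G_0)$. The latter can always be arranged by enlarging $\sigma_0$. Then, for every delay and all measurement errors bounded by $\delta$, this planner with the trigger \eqref{trig} gives
\[
|\theta(j)-\theta^*|\le\max\Big\{3\kappa\sigma_0\Big(1-\frac{0.6}\kappa\Big)^{\frac12\lfloor N(j)/(n+2)\rfloor},\ \ \frac{7241\sqrt{n(n+1)H_M\delta}}{H_m}\Big\},\qquad j\ge0 .
\]
Under \eqref{live}, the ultimate bound thus depends neither on the delay nor on $\sigma_0$.
\end{theorem}

{\bf Proof:} For $(m_0,G_0)$, the right side of \eqref{dcond} is proportional to $\sigma_0^2$, which proves feasibility. By Lemma~\ref{L2} the planner is $\delta$-monotone, so Lemma~\ref{L1} applies. A completed cycle visits $n+2$ points. By Lemma~\ref{L2}(iii) and \eqref{std}, it multiplies $Q-Q^*$ by at most $1-0.6/\kappa$. Since $2(Q(x_0)-Q^*)/H_m\le\kappa(R+\sigma_0)^2\le9\kappa^2\sigma_0^2$, the first term bounds the error until the planner stops.

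The planner can stop only after a completed cycle, when $G=4m$ and $b=1/8$. Failure of \eqref{dcond} then means $G<512\sqrt{200\,n(n+1)H_M\delta}$. By \eqref{std}, $|x-\theta^*|\le G/H_m$, which gives the second term. $\hfill\Box$

\section{Example}

We take the three-dimensional quadratic map of \cite[Sec.~IV]{JFY}, for which $H_m=9.5$, $H_M=111$ and $\sigma_0=1$. Then $\kappa\approx11.68$, $K=11$, $T=20$ and $\nu=10$. Table~\ref{tab} compares the decay rates per step reported in \cite[Table~I]{JFY} with our guarantees. Our entries are evaluated from the theorems and are not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$D_M$ & \cite{JFY}, certified & \cite{JFY}, simulated & Theorem~\ref{T1} & Settling time, Theorem~\ref{T2}\\ \hline
0 & $1-2.1\cdot10^{-8}$ & $1-3.5\cdot10^{-6}$ & $1-3.6\cdot10^{-3}$ & 10\\ \hline
5 & $1-1.6\cdot10^{-14}$ & $1-1.5\cdot10^{-7}$ & $1-6.0\cdot10^{-4}$ & 60\\ \hline
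50 & $1-1.5\cdot10^{-16}$ & $1-1.5\cdot10^{-8}$ & $1-7.1\cdot10^{-5}$ & 510\\ \hline
\end{tabular}
\medskip
\caption{Decay rates per step and settling times with exact measurements.}\label{tab}
\end{table}

The controller of \cite{JFY} is retuned in each row, whereas each of our columns refers to a single controller. The prefactor in \eqref{mainb} is about $47$, against $1.6$--$1.7$ in \cite{JFY}.

\section{Conclusion}

For smooth strongly convex static maps with known curvature bounds and exact measurements, unbiased ES needs no information about the delay. If every move lowers the cost, the measured value itself shows whether it is fresh. Given a ball that contains the minimizer, this yields a deterministic controller that converges under the weakest possible condition on the delay, and a variant with the optimal deterministic settling time for quadratic maps.

We have not determined the best dependence on $\kappa$ when $n<C\kappa^3$. In particular, we do not know whether the second term of $n\sqrt\kappa+\kappa$ can be avoided by a deterministic delay-independent controller. Dynamic plants and drifting maps are also left open.

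\section{Appendix}

{\bf Proof of Lemma~\ref{L1}:}
Suppose that $t_k<\infty$, that $k(j)=N(j)$ for $j\le t_k$, and that the readings for $\vartheta_0,\dots,\vartheta_{k-1}$ are accurate within $\delta$. This holds for $k=0$. If $\vartheta_k$ is final, we are done. Otherwise $Q(\vartheta_0),\dots,Q(\vartheta_k)$ decrease with gaps larger than $4\delta$.

Let $t_k\le j<t_{k+1}-1$. By \eqref{trip}, $j-D(j)<t_k$. Hence either $y(j)=+\infty$, or $k\ge1$ and
\[
y(j)\ge Q(\vartheta_{k-1})-\delta\ge\eta(t_k)-2\delta .
\]
So the trigger does not fire, and the input stays at $\vartheta_k$. If $t_{k+1}<\infty$, then at $j=t_{k+1}-1$ we have $t_k\le j-D(j)\le j$, and so $|y(j)-Q(\vartheta_k)|\le\delta$. For $k=0$ the trigger fires because $\eta(j)=+\infty$. For $k\ge1$ it fires because
\[
y(j)\le Q(\vartheta_k)+\delta<Q(\vartheta_{k-1})-3\delta\le\eta(j)-2\delta .
\]
This completes the induction. $\hfill\Box$

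\medskip
{\bf Proof of Lemma~\ref{L2}:}
Since $m\le G$, we have $b\le\frac12$, and the path \eqref{probe} has length at most $\frac32(n+1)h$. The gradients at any two of its points therefore differ by at most $0.3\,\varepsilon mb/\sqrt n\le m/2$. This gives the last claim of (ii). It also gives, for $z\in\{x,x'\}$,
\[
Q(x^{(i+1)})-Q(x^{(i)})=h\big[\nabla Q(z)^\top(u+be_i)+r_i\big],\qquad |r_i|\le\frac{0.45\,\varepsilon mb}{\sqrt n}\le\frac m4 .
\]
For $z=x$ the bracket is at most $-m+bG+m/4=-m/4$. Condition \eqref{dcond} is the same as $4\delta/h\le0.1\,\varepsilon mb/\sqrt n$, so (i) follows. Each entry of $g-\nabla Q(z)$ has modulus at most $(|r_i|+|r_0|+4\delta/h)/b\le\varepsilon m/\sqrt n$. This proves (ii).

Since $\varepsilon m\le|\nabla Q(x)|/16$, part (ii) gives $|g|\ge\frac{15}{16}|\nabla Q(x)|>0$ and $|g-\nabla Q(x')|\le|g|/15$. By \eqref{curv} and the Lipschitz property,
\begin{equation}\label{gstep}
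Q(x')-Q(x^+)\ge\Big(\frac7{15}-\frac18\Big)\frac{|g|^2}{H_M}=\frac{41|g|^2}{120H_M},\qquad
|\nabla Q(x^+)-g|\le\Big(\frac12+\frac1{15}\Big)|g|\le0.6|g| .
\end{equation}
Now (iii) follows from $\frac{41}{120}(\frac{15}{16})^2>0.3$ and $\delta\le m^2/(200H_M)$. $\hfill\Box$

\medskip
{\bf Proof of Theorem~\ref{T1}:}
We first study the planner with exact readings. Suppose that a cycle starts with $Q(x)\le Q(x_0)$ and a valid certificate $(u,m,G_0)$, as the first cycle does. Put
\[
\Phi(x,v)=Q(x)-Q^*+\tfrac{H_m}2|v-\theta^*|^2,
\]
and write $\Phi$ for its value at the start of the cycle.

\emph{Step 1: every move lowers $Q$.} Recall that $G_0$ bounds $|\nabla Q|$ on $\{Q\le Q(x_0)\}$. Lemma~\ref{L2} applies to the first probe. In the first case of step 2), it also shows that $(u_z,m_z,G_0)$ is a certificate at $z=x'$.

In the second case $d\ne0$. Define
\[
\phi(s)=-\frac{d^\top\nabla Q(x'+sd)}{H_m|d|^2},\qquad s_i=\frac i{4\kappa}.
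\]
The function $\phi$ is nonincreasing and $\kappa$-Lipschitz, and $\phi(0)>\frac12$ by Lemma~\ref{L2}(ii). Its mean over $[s_{i-1},s_i]$ is
\[
\bar\phi_i=\frac{4\kappa\,[Q(z_{i-1})-Q(z_i)]}{H_m|d|^2}\in\big[\phi(s_i),\ \phi(s_i)+\tfrac18\big].
\]
The search continues beyond $z_i$ only if $\bar\phi_i>\frac12$. Thus $z_i$ is visited only if $\phi(s_{i-1})>\frac38$, and then $\phi>\frac18$ on $[0,s_i]$. So each move of the search lowers $Q$, and $(u_z,m_z,G_0)$ is again a certificate at $z$.

In both cases Lemma~\ref{L2} applies to steps 3) and 4). These steps lower $Q$ at each move and give a valid certificate $(u^+,m^+,G_0)$ at $x^+$. By induction the planner is $0$-monotone. Moreover, with $p=\nabla Q(z)$,
\begin{equation}\label{desc}
Q(x^+)\le Q(z)-0.3|p|^2/H_M,\qquad |g-p|\le\varepsilon|p|\le\varepsilon\sqrt{2H_M\Phi}.
\end{equation}

\emph{Step 2: the effect of the search.} Put $A=-p^\top(v-z)-\frac{H_m}2|v-z|^2$. We claim that
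\begin{equation}\label{key}
Q(z)+qA\le Q(x)+q\Phi/4 .
\end{equation}
In the first case of step 2), Lemma~\ref{L2}(ii) gives $A\le2\varepsilon m|d|$. By \eqref{std}, $m\le\sqrt{2H_M\Phi}$ and
\[
|d|^2\le2|v-\theta^*|^2+2|x'-\theta^*|^2\le4\Phi/H_m .
\]
Hence $A\le4\sqrt2\,\varepsilon\sqrt\kappa\,\Phi\le\Phi/4$, and \eqref{key} holds.

In the second case write $z=x'+sd$. Then $v-z=(1-s)d$ and $Q(x')-Q(z)\ge H_m|d|^2s\phi(s)$, so
\[
Q(z)+qA-Q(x')\le qH_m|d|^2\Big[\Big(1-s-\frac sq\Big)\phi(s)-\frac{(1-s)^2}2\Big].
\]
We have $\phi(s)>0$, and the stopping rule gives $s=K/(4\kappa)\ge q$ or $\phi(s)\le\frac12$. If $s\ge q$, the bracket is negative. If $\phi(s)\le\frac12$, it is nonpositive because $1-s-s/q\le1-2s\le(1-s)^2$. This proves \eqref{key}.

\emph{Step 3: contraction.} Let $\bar v=(1-q)v+q(z-p/H_m)$. Expanding the square gives
\[
\tfrac{H_m}2|\bar v-\theta^*|^2=(1-q)\tfrac{H_m}2|v-\theta^*|^2+q\big[\tfrac{H_m}2|z-\theta^*|^2-p^\top(z-\theta^*)\big]+q(1-q)A+\frac{q^2|p|^2}{2H_m}.
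\]
By \eqref{curv} the bracket is at most $Q^*-Q(z)$. The last term equals $\frac9{32}|p|^2/H_M\le0.3|p|^2/H_M$. Adding the first inequality of \eqref{desc} and using \eqref{key}, we get
\[
\Phi(x^+,\bar v)\le(1-q)\big[\tfrac{H_m}2|v-\theta^*|^2+Q(z)-Q^*+qA\big]\le(1-q)\big(1+\tfrac q4\big)\Phi\le\big(1-\tfrac{3q}8\big)^2\Phi .
\]
The second inequality of \eqref{desc} gives $\sqrt{H_m/2}\,|v^+-\bar v|\le q\varepsilon\sqrt{\kappa\Phi}=\frac q{24}\sqrt\Phi$. By the triangle inequality,
\begin{equation}\label{contr}
\sqrt{\Phi(x^+,v^+)}\le\big(1-\tfrac{3q}8+\tfrac q{24}\big)\sqrt\Phi=\bar\lambda\sqrt\Phi .
\end{equation}

\emph{Step 4: return to real time.} Let $\Phi_0$ be the initial value of $\Phi$. The point that ends the $l$th cycle has index at most $lT$. Monotonicity, \eqref{std} and \eqref{contr} therefore give
\begin{equation}\label{idx}
|\vartheta_k-\theta^*|\le\sqrt{2\Phi_0/H_m}\ \bar\lambda^{\lfloor k/T\rfloor}.
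\end{equation}
Here $2\Phi_0/H_m\le\kappa(R+\sigma_0)^2+\sigma_0^2\le9\kappa^2\sigma_0^2$. Lemma~\ref{L1} gives $\theta(j)=\vartheta_{N(j)}$, which proves \eqref{main} and the monotonicity of $Q(\theta(j))$. Finally, \eqref{mainb} follows from \eqref{Nb} and $\frac34\le\bar\lambda\le e^{-1/(4\sqrt\kappa)}$. $\hfill\Box$

\medskip
{\bf Proof of Corollary~\ref{C1}:}
Consider first the run without delay. A strictly convex function takes each value at most twice on a line. So, almost surely, all points of the start-up have distinct values. This event does not involve the delay. On it, an old measurement repeats a reading and a fresh one does not. The induction in the proof of Lemma~\ref{L1} then gives $\theta(j)=\vartheta_{N(j)}$ during the start-up, for every delay.

In round $l$, \eqref{curv} gives $|g-\nabla Q(x)|\le\sqrt nH_Mr_l/2$. If the start-up ends in this round, this error is at most $|g|/16$, so \eqref{gstep} holds with $(x,x_0)$ in place of $(x',x^+)$. All values read so far are at least $Q(x)-r_l|g|\ge Q(x)-|g|^2/(8H_M)$. Hence $Q(x_0)$ is below all of them, and the induction continues with the trigger \eqref{trig}. By \eqref{gstep}, the pair $(-g/|g|,0.4|g|)$ is valid at $x_0$. By \eqref{std}, $|\nabla Q|\le\sqrt\kappa|\nabla Q(x_0)|\le G_0$ on $\{Q\le Q(x_0)\}$. Thus \eqref{idx} applies from $x_0$ on, with $\Phi_0\le2(Q(x_0)-Q^*)$.

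Let $E_l=\sqrt{2(Q(x)-Q^*)/H_m}$ for the base point $x$ of round $l$. Then $E_0\le\sqrt\kappa|\theta(0)-\theta^*|$. If round $l\ge1$ takes place, the gradient at the previous base point has norm at most $8.5\sqrt nH_Mr_{l-1}$. By \eqref{std}, $E_l\le E_{l-1}\le17\sqrt n\kappa r_l$. So $E_l\le2^{-l}\Sigma\le\bar\lambda^l\Sigma$ in every round.

The points of round $l$ have indices below $(l+1)T$ and errors at most $E_l+r_l\le2\bar\lambda^l\Sigma$, as required. If the start-up ends in round $l$, then $x_0$ has index $k_0=(l+1)n+1\le(l+1)T$. For $k\ge k_0$,
\[
|\vartheta_k-\theta^*|\le\sqrt2E_l\bar\lambda^{\lfloor(k-k_0)/T\rfloor}\le\sqrt2\,\Sigma\bar\lambda^{\lfloor k/T\rfloor-1}\le2\Sigma\bar\lambda^{\lfloor k/T\rfloor},
\]
because $\bar\lambda\ge\frac34$. $\hfill\Box$

\medskip
{\bf Proof of Theorem~\ref{T3}:}
Under \eqref{hold}, only the \emph{queries} $\xi_k=\theta(t_k-1)$, $k\ge1$, are measured, and $\xi_k$ is determined by $Q(\xi_1),\dots,Q(\xi_{k-1})$. We may therefore answer the queries one at a time, provided that some admissible map agrees with all the answers.

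\emph{Part (b).} A \emph{stage} with parameters $(M,\rho,\Lambda,\gamma)$ is a rule for answering up to $M$ adaptive queries in $B(0,1)$ so that, at the end, the answers are the values of a convex function $f$ with two properties:
\begin{itemize}
\item $\nabla f$ is $\Lambda$-Lipschitz, and $|\nabla f|\le\rho$ and $|f|\le2\rho$ on $B(0,1)$;
\item $\nabla f\equiv-\zeta^*$ on some ball $B(\zeta^*,\gamma)\subset B(0,\frac12)$ that contains no query.
\end{itemize}
Suppose that a stage exists and that some $\bar H>0$ satisfies
\begin{equation}\label{fit}
H_m\le\bar H(1-56\rho),\qquad \bar H(1+56\rho+\Lambda)\le H_M .
\end{equation}
Let $\chi(\zeta)=\psi(2-2|\zeta|)$, where $\psi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, $\psi=0$ for $t<0$ and $\psi=1$ for $t>1$. Then $\chi$ is $C^2$, $0\le\chi\le1$, $|\nabla\chi|\le4$ and $\|\nabla^2\chi\|\le24$.

Start from $Q_0(\theta)=\frac{\bar H}2|\theta-\theta_c|^2$ and $c_0=\theta_c$. Put $R_s=\sigma_0\gamma^s$ and $B_s=B(c_s,R_s)$. For $s=0,1,\dots$, run the stage on the next $M$ queries in the variable $\zeta=(\theta-c_s)/R_s$, and set
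\[
Q_{s+1}(\theta)=Q_s(\theta)+\bar HR_s^2\chi(\zeta)f(\zeta),\qquad c_{s+1}=c_s+R_s\zeta^* .
\]
These queries receive the values of $Q_{s+1}$. A query outside $B_s$ is not passed to the stage, since $\chi$ vanishes there.

By induction, $Q_s$ equals $\frac{\bar H}2|\theta-c_s|^2$ plus a constant on $B_s$. Almost everywhere, $\|\nabla^2(\chi f)-\chi\nabla^2f\|\le8\rho+48\rho$. By \eqref{fit}, each $Q_s$ thus has a Lipschitz gradient and $H_mI\le\nabla^2Q_s\le H_MI$ almost everywhere. So it is admissible, with minimizer $c_s$. The functions $Q_s$ and their gradients converge uniformly, and the limit $Q$ is admissible with $\theta^*=\lim c_s$. Since $B_{s+1}\subset B(c_s,R_s/2)$, we have $|\theta^*-c_s|\le R_s/2$ for all $s$. The queries of stage $s$ lie outside $B_{s+1}$, where $Q=Q_{s+1}$. Hence $Q$ agrees with all the answers, and
\[
|\xi_k-\theta^*|\ge\tfrac12\sigma_0\gamma^{\lceil k/M\rceil}.
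\]
This is the bound in (b) with $c=\gamma/2$ and $\beta=M^{-1}\ln(1/\gamma)$. It remains to construct two stages.

\emph{Linear stage.} Take $M=n$, $\Lambda=0$, $\rho=\gamma=\frac{\kappa-1}{56(\kappa+1)}$ and $\bar H=(H_m+H_M)/2$, so that \eqref{fit} holds. Answer $0$ to every query. The queries lie on a hyperplane $w^\top\zeta=a$ with $|w|=1$ and $0\le a<1$. Then $f(\zeta)=\rho(w^\top\zeta-a)$ and $\zeta^*=-\rho w$ have the required properties. This gives the first value of $\beta$. It also gives the second value for $2\le\kappa<100$.

\emph{Chain stage, $\kappa\ge100$.} Take $\bar H=2H_m$, $\rho=\frac1{112}$, $\omega=5/\sqrt\kappa\le\frac12$ and $\Lambda=12/\omega^2$. Then \eqref{fit} holds, because $3+\frac{24}{25}\kappa\le\kappa$. Put $L=\lceil\sqrt\kappa\ln\kappa/50\rceil$, $M=L\lfloor n/4\rfloor$ and
\[
a_i=\tfrac\rho2\omega^{3/2}(1-\omega)^i,\qquad d_i=a_{i-1}-a_i=\omega a_{i-1},\qquad S_i=\sum_{r=i}^La_r\le\frac{a_i}\omega,\qquad \gamma=\frac{d_L}6 .
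\]
Since $(1-\omega)^{L-1}\ge e^{-2\omega(L-1)}\ge\kappa^{-1/5}$, we have $\gamma\ge\kappa^{-1.45}/25$. Let $\varphi_i$ vanish on $(-\infty,d_i/3]$, and let $\varphi_i'$ rise linearly from $0$ to $S_i$ on $[d_i/3,2d_i/3]$ and stay constant afterwards. Then $0\le\varphi_i''\le3/\omega^2$ almost everywhere. For orthonormal $w_1,\dots,w_L$ chosen below, define
\[
f(\zeta)=\sum_{i=1}^L\varphi_i(\zeta_{i-1}-\zeta_i),\qquad \zeta_0:=a_0,\quad \zeta_i:=w_i^\top\zeta,\qquad \zeta^*=\sum_{i=1}^La_iw_i .
\]
The difference operator has norm at most $2$. So $f$ is convex, $\nabla f$ is $\Lambda$-Lipschitz, and $|\nabla f|\le2(\sum_iS_i^2)^{1/2}\le2a_0\omega^{-3/2}=\rho$. Also $0\le f(0)\le S_1a_0\le\rho$, so $|f|\le2\rho$ on $B(0,1)$. On $B(\zeta^*,\gamma)$ we have $\zeta_{i-1}-\zeta_i\ge d_i-2\gamma\ge2d_i/3$. Hence there $\nabla f=\sum_i(S_{i+1}-S_i)w_i=-\zeta^*$, with $S_{L+1}=0$. This ball lies in $B(0,\frac12)$ because $|\zeta^*|\le\rho$ and $\gamma\le\rho$.

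Split the queries into $L$ blocks of size at most $\lfloor n/4\rfloor$. Answer a query of block $i$ by $\sum_{r<i}\varphi_r(\zeta_{r-1}-\zeta_r)+\varphi_i(\zeta_{i-1})$, which involves only $w_1,\dots,w_{i-1}$. After the block, choose a unit vector $w_i$ orthogonal to $w_1,\dots,w_{i-1}$ and to the queries of the block, such that $|w_i^\top\zeta|\le\gamma$ for all earlier queries $\zeta$ of the stage.

Such a vector exists if $n\ge C\kappa^3$ with $C$ large. Indeed, then $L\le n/4$, so the orthogonality conditions leave a subspace of dimension $n'\ge n/2$. A uniform unit vector $w$ in it satisfies $\Pr(|w^\top\zeta|>\gamma)\le2e^{-n'\gamma^2/2}$ whenever $|\zeta|\le1$ \cite[Lemma~2.2]{Ball}. There are at most $n^2$ earlier queries, and $n\gamma^2\ge n^{1/30}/625$. The union bound is therefore below one for large $C$.

A query of block $i$ now has $\zeta_i=0$ and $|\zeta_r|\le\gamma$ for $r>i$. The terms of $f$ with $r>i$ vanish at this query because $2\gamma\le d_r/3$, so its answer equals $f(\zeta)$. Its distance from $\zeta^*$ is at least $a_i\ge a_L\ge d_L>\gamma$. Thus we have a stage, and $M^{-1}\ln(1/\gamma)=O(1/(n\sqrt\kappa))$. This proves (b).

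\emph{Part (a).} Let $J\ge0$ satisfy $j-D(j)\le J$ for all $j$. Treat every input $\theta(0),\theta(1),\dots$ as a query and use linear stages. Choose $s$ with $sn>J$. The admissible maps $Q_s$ and $Q_{s+1}$ agree with the answers at $\theta(0),\dots,\theta(J)$, and no other input is ever measured. So they produce the same input sequence. Their minimizers $c_s$ and $c_{s+1}$ differ, which proves (a).

\emph{Part (c).} Let $\mathcal O\subset\mathcal P$ be the nonempty open set of polynomials $P$ whose Hessian satisfies $H_mI<H<H_MI$ and whose minimizer $\theta^*(P)$ lies in $B(\theta_c,\sigma_0)$. The derivative of $\theta^*(P)$ in a direction $p\in\mathcal P$ is $-H^{-1}\nabla p(\theta^*(P))$. For an affine subspace $\mathcal A$ that meets $\mathcal O$ and has direction space $V$, put
\[
W(\mathcal A)=\{p\in V:\ \nabla p(\theta^*(P))=0\ \text{ for all }P\in\mathcal A\cap\mathcal O\}.
\]
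Call $\mathcal A$ \emph{good} if $W(\mathcal A)$ contains only constants. The whole space $\mathcal P$ is good. We claim that, for a good $\mathcal A$ and any query $\xi$, some slice $\mathcal A_s=\{P\in\mathcal A:P(\xi)=s\}$ meets $\mathcal O$ and is good.

This is clear if $P(\xi)$ is constant on $\mathcal A$. Otherwise choose $\hat p\in V$ with $\hat p(\xi)=1$, and let $V'=\{p\in V:p(\xi)=0\}$. The slices meet $\mathcal O$ for a nonempty open set of values $s$. The expression $F_p(P)=\det(H)\nabla p(\theta^*(P))$ is linear in $p$ and polynomial in $P$. For the above $s$, an element $p\in V'$ lies in $W(\mathcal A_s)$ exactly when $F_p$ vanishes identically on $\mathcal A_s=\mathcal A_0+s\hat p$. So $W(\mathcal A_s)$ is the kernel of a matrix that is polynomial in $s$. On some open interval $\mathcal I$ this matrix has constant rank, and its kernel has a basis that is smooth in $s$.

Let $p_s$ be an element of this basis. Its derivative $\dot p_s$ lies in $V'$. We have
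\[
\nabla p_{P(\xi)}(\theta^*(P))=0\qquad\text{for all }P\in\mathcal A\cap\mathcal O\text{ with }P(\xi)\in\mathcal I .
\]
Fix such a $P$, and put $s=P(\xi)$, $\Gamma=\nabla^2p_s$ and $a=\nabla\dot p_s(\theta^*(P))$. Differentiating the identity at $P$ in the directions $\hat p$ and $\dot p_s$ gives
\[
a=\Gamma H^{-1}\nabla\hat p(\theta^*(P)),\qquad \Gamma H^{-1}a=0 .
\]
Since $\Gamma$ and $H$ are symmetric, $a^\top H^{-1}a=\nabla\hat p(\theta^*(P))^\top H^{-1}\Gamma H^{-1}a=0$. Thus $a=0$ for every such $P$, which means $\dot p_s\in W(\mathcal A_s)$. The derivative of each basis element stays in the span of the basis, so $W(\mathcal A_s)$ is constant on $\mathcal I$. For $p$ in this common space, $F_p$ vanishes on an open subset of $\mathcal A$, and hence on all of $\mathcal A$. So $p\in W(\mathcal A)$, and $p$ is constant. The claim follows.

Answer the first $\nu-1$ queries according to the claim. The polynomials that agree with the answers form a good $\mathcal A$ with $\dim V\ge1$. The space $V$ contains no nonzero constant, since its elements vanish at $\xi_1$. If $\theta^*(P)$ were constant on $\mathcal A\cap\mathcal O$, the derivative formula would give $V=W(\mathcal A)$, a contradiction. So two admissible quadratic maps with different minimizers produce the same $\xi_\nu=\theta(t_\nu-1)$. For one of them $\xi_\nu\ne\theta^*$. $\hfill\Box$

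\end{document}
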